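# EXACT DECOUPLING ALGORITHMS AND LOWER BOUNDS FOR A MODIFIED CONSUMER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consumer problem of Muu and Quy. A continuous concave utility is maximized over a compact convex set of nonnegative bundles, some prices are unknowns in a polytope $P$, and the expenditure must lie in a given interval. The known branch-and-bound methods treat boxes and simplices, with no bound on the number of subproblems. We solve the problem exactly by one convex program for a box, by $m$ for the unit simplex in $\mathbb R^m$, and by at most $N+1$ for any polytope, where $N$ is the larger of the numbers of its lower and upper efficient vertices. For rational polyhedral constraints and quadratic utility, the first two cases take polynomial time. For every $P$, a deterministic method that sees the utility only through convex subproblems needs $N$ of them in the worst case. For explicit linear data, we show that improving the exponent of $N$ on any class where $N$ grows superpolynomially would improve exhaustive search for circuit satisfiability, with advice and for infinitely many input lengths. Under a hypothesis on circuit satisfiability, we characterize the classes of price polytopes that admit a polynomial algorithm.

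**Keywords.** Bilinear constraint; Circuit satisfiability; Consumer problem; Decoupling; Efficient vertex; Lower bound.

## 1. INTRODUCTION AND THE PROBLEM SETTING

A consumer who faces fixed prices and maximizes a concave utility under a budget has a convex program to solve. Muu and Quy [12] let the producers set some of the prices and demand a minimum revenue. The expenditure is then a bilinear function that must stay between two bounds, and the problem becomes nonconvex.

We recall their model. A bundle $z=(x,y)\in\mathbb R^n_+\times\mathbb R^m_+$ consists of goods $x$ with known prices $c\ge0$ and goods $y$ with unknown prices $p$. Its cost is
$$E(z,p):=\langle c,x\rangle+\langle p,y\rangle .$$
All restrictions on the bundle alone are collected in a nonempty compact convex set $C\subset\mathbb R^{n+m}_+$. The prices range over a nonempty polytope $P\subset\mathbb R^m_+$. Let $f$ be the negative of the utility, assumed continuous and convex. Given a revenue level $L$ and a budget $M$ with $0<L\le M$, the problem is
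$$f_*:=\min_{z,p} f(z)\quad\text{s.t.}\quad z\in C,\quad p\in P,\quad L\le E(z,p)\le M. \tag{ECP}$$
We write $F$ for the set of bundles that are feasible with some price, and put $f_*=+\infty$ if $F=\emptyset$.

The main results of [12] are Theorem 2.3, for a box $P$, and Theorem 3.7, for the unit simplex. Each says that a branch-and-bound algorithm either stops at an $\varepsilon$-solution or generates an infinite sequence whose cluster points are optimal. Neither bounds the work.

The work turns out to be governed by one number. Let $V^-$ be the set of points that are the unique minimizer of $\langle\cdot,y\rangle$ on $P$ for some $y>0$. Define $V^+$ in the same way with maximizers. We call these points the *lower* and *upper efficient vertices*, and set
$$N(P):=\max\{|V^-|,|V^+|\}.$$
For a box $[\underline p,\overline p]$ we have $V^-=\{\underline p\}$ and $V^+=\{\overline p\}$, so $N(P)=1$. We call $P$ *normalized* if it lies in a hyperplane $\langle a,p\rangle=1$ with $a>0$. In that case $V^-$ and $V^+$ both consist of all the vertices, because a large multiple of $a$ can be added to any linear objective. In particular, $N(P)=m$ for the unit simplex.

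Section 2 solves (ECP) by $N(P)$ convex programs when $P$ is a box or is normalized. Section 3 solves it by $N(P)+1$ programs for every polytope. It also proves, without any complexity hypothesis, that no deterministic method based on convex subproblems can guarantee fewer than $N(P)$. Section 4 treats algorithms that may use explicit linear data in any way, and derives lower bounds from circuit satisfiability. The upper bounds for a general polytope assume that its efficient vertices have been listed.

## 2. A CYCLIC DECOUPLING ALGORITHM

Bounding by decoupling goes back to Muu and Oettli [11], and problems with one convex-concave constraint are treated in [5, 10]. In [12] the two bilinear constraints receive separate price vectors. This gives a lower bound computed from $m^2$ convex programs, which is then refined by bisection. We show that this bound is already exact and that $m$ of the programs suffice. For a box, the elimination of prices below is an instance of the Oettli–Prager argument for interval coefficients [13].

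**Lemma 2.1.** *For every $y\ge0$, the function $\langle\cdot,y\rangle$ attains its minimum over $P$ in $V^-$ and its maximum in $V^+$.*

*Proof.* The vectors $y>0$ that give distinct values to distinct vertices are dense in $\mathbb R^m_+$. For them, the minima over $P$ and over $V^-$ agree. Both minima are continuous in $y$, so they agree on $\mathbb R^m_+$. The same argument applies to maxima. □

**Lemma 2.2.** *Let $z\in C$ and $u,v\in P$ satisfy $E(z,u)\le M$ and $E(z,v)\ge L$. Then $(z,p)$ is feasible for (ECP), where*
$$p:=\begin{cases}u&\text{if }E(z,u)\ge L,\\[1mm] u+\dfrac{L-E(z,u)}{E(z,v)-E(z,u)}\,(v-u)&\text{otherwise.}\end{cases}\tag{2.1}$$
*Consequently,*
$$F=\Big\{z\in C:\ \min_{u\in V^-}E(z,u)\le M,\ \ \max_{v\in V^+}E(z,v)\ge L\Big\}.\tag{2.2}$$

*Proof.* The first case of (2.1) is clear. In the second, the coefficient of $v-u$ lies in $(0,1]$, so $p\in P$, and $E(z,p)=L$. This proves one inclusion in (2.2). The other follows from Lemma 2.1. □

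Thus the relaxation (3.4) of [12] has no gap on any subsimplex. To reduce the number of pairs $(u,v)$, we arrange them in a cycle. Call a list $(u^1,v^1),\dots,(u^r,v^r)$ in $P\times P$ *admissible* if
$$u^j\le v^j\ \text{ for all }j,\qquad V^-\subseteq\{u^1,\dots,u^r\},\qquad V^+\subseteq\{v^1,\dots,v^r\}.$$
Reading indices modulo $r$, define
$$C_j:=\{z\in C:\ E(z,u^j)\le M,\ \ E(z,v^{j+1})\ge L\}.$$

**Lemma 2.3.** *For every admissible list, $F=C_1\cup\dots\cup C_r$.*

*Proof.* Lemma 2.2 gives $C_j\subseteq F$. Suppose that $z\in F$ lies in no $C_j$. By (2.2), $E(z,u^j)\le M$ for some $j$. Since $z\notin C_j$ and $y\ge0$, we obtain
$$E(z,u^{j+1})\le E(z,v^{j+1})<L\le M .$$
The argument can therefore be repeated with $j+1$ in place of $j$. After one turn of the cycle we have $E(z,v^i)<L$ for every $i$, contrary to (2.2). □

**Algorithm 2.4.** *Initial step.* Fix $\varepsilon\ge0$ and an admissible list.

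*Step 1.* For $j=1,\dots,r$, either establish that $C_j=\emptyset$ or find $z^j\in C_j$ with $f(z^j)\le\min_{C_j}f+\varepsilon$.

*Step 2.* If all the $C_j$ are empty, report infeasibility. Otherwise choose $j$ with the least $f(z^j)$. Return $z^j$ and the price (2.1) computed from $u^j$ and $v^{j+1}$.

**Theorem 2.5.** *(i) After $r$ convex programs, Algorithm 2.4 either correctly reports infeasibility or returns a feasible pair $(z,p)$ with $f(z)\le f_*+\varepsilon$. For $\varepsilon=0$ this pair is globally optimal.*

*(ii) One can take $r=1$ for a box, $r=N(P)$ for a normalized polytope, and $r\le2N(P)$ for every polytope. In particular, $r=m$ for the unit simplex.*

*(iii) Let $C$ and $P$ be given by rational linear inequalities, let $f$ be convex quadratic, and let all data be rational, of total binary length $s$. Given $V^-$ and $V^+$, the problem is solved exactly in time $N(P)s^{O(1)}$. For boxes and for the unit simplex, it is solved in polynomial time.*

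*Proof.* (i) Lemma 2.3 gives $f_*=\min_j\min_{C_j}f$, and Lemma 2.2 shows that the returned pair is feasible.

(ii) For a box, use the single pair $(\underline p,\overline p)$. Otherwise use the pairs $(v,v)$ with $v\in V^-\cup V^+$.

(iii) Vertices of $P$ have length polynomial in $s$ [14, Chapter 10]. Rational convex quadratic programs can be solved exactly in polynomial time [8], and (2.1) is a rational formula. □

Correctness in (i) uses neither convexity nor compactness. It holds for any $C\subseteq\mathbb R^{n+m}_+$ and any $f$ for which Step 1 can be carried out.

**Example 2.6.** Problem (3.2) of [12] was used there to show that vertex prices are not sufficient. In our notation it has $n=0$, $L=8$, $M=10$, $f(y)=y_1-10y_2$,
$$C=\{y\in[0,10]\times[0,11]:\ y_1+y_2\le18\},$$
and $P$ is the unit simplex. The piece $y_1\le10$, $y_2\ge8$ has minimum $-110$ at $(0,11)$. The piece $y_2\le10$, $y_1\ge8$ has minimum $-92$ at $(8,10)$. Hence $f_*=-110$, and (2.1) gives $p=(3/11,8/11)$.

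**Remark 2.7.** No bound in terms of the dimensions holds for Algorithm 3.5 of [12], which takes its feasible prices from the vertices of a subdivision. Let $n=0$, $C=\{(3,0)\}$, $L=1-\delta$ and $M=1+\delta$, with $0<\delta<1$. After $k$ bisections, every vertex has $p_1\in2^{-k}\mathbb Z$, so $|3p_1-1|\ge2^{-k}$. At least $\log_2(1/\delta)$ bisections are therefore needed.

## 3. AN ADAPTIVE ALGORITHM AND THE LEAST NUMBER OF SUBPROBLEMS

For a general polytope, convexity lets us replace $2N(P)$ by $N(P)+1$. We use the passage to the boundary that is standard in reverse convex programming; see [16]. To treat the two constraints together, we call each of the triples
$$(V,\theta,T)=(V^-,1,M)\qquad\text{and}\qquad(V,\theta,T)=(V^+,-1,L)$$
a *side*. On either side, an expenditure $E$ with $\theta(E-T)\ge0$ lies in $[L,M]$ if and only if $E=T$.

**Algorithm 3.1.** *Initial step.* Find a minimizer $z^0$ of $f$ on $C$. If $z^0$ satisfies the inequalities in (2.2), return it with the price (2.1).

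*Step 1.* Otherwise choose the side for which $\theta(E(z^0,v)-T)>0$ for all $v\in V$.

*Step 2.* For each $v\in V$, solve $\min\{f(z):z\in C,\ E(z,v)=T\}$. Return the best solution together with its price $v$. If all these programs are infeasible, report infeasibility.

We compare this algorithm with a wide class of competitors. A *subproblem method* is a deterministic algorithm that knows $C,P,c,L,M$ and learns about $f$ only through calls of the following kind. It chooses any nonempty compact convex set $Q\subseteq C$, and receives $\min_Qf$ together with the set of minimizers. The set $Q$ may be a relaxation, a restriction or a single point. Both algorithms of [12] are of this type, after their subproblems are projected onto the bundles.

The lower bound below hides independent information in separated parts of the feasible set. This idea is used for mixed-integer problems with first-order oracles in [1].

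**Theorem 3.2.** *Let $P\subset\mathbb R^m_+$ be any nonempty polytope, and let $0<L\le M$.*

*(i) Algorithm 3.1 solves (ECP) exactly with at most $N(P)+1$ convex programs.*

*(ii) There are $c$ and a polytope $C$ such that every subproblem method that returns an optimal bundle for all convex piecewise linear $f$ makes at least $N(P)$ calls for some such $f$.*

*Hence the least worst-case number of calls is $N(P)$ or $N(P)+1$. It equals $N(P)$ for boxes and for normalized polytopes.*

*Proof.* (i) If $z^0\in F$, it is optimal. Otherwise (2.2) shows that the side in Step 1 exists. All candidates of Step 2 are feasible, since $T\in[L,M]$. Put
$$\psi(z):=\min_{v\in V}\theta(E(z,v)-T).$$
Then $\psi(z^0)>0$, while $\psi(z)\le0$ for every $z\in F$. So the segment $[z,z^0]$ contains a point $z'$ with $\psi(z')=0$. This point is feasible for one of the programs of Step 2. Moreover, $f(z')\le f(z)$, because $f$ is convex and $f(z^0)\le f(z)$. Step 2 therefore finds the optimal value.

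(ii) If $N(P)=1$, take $c=(1,0)$, $C=\{L\}\times[0,1]\times\{0\}$ and $f=\pm x_2$. One call is needed to tell the two functions apart.

Now let $N(P)\ge2$, and choose a side with $|V|=N(P)$. Take $n=1$ and $c=1$. For $v\in V$, choose $y^v>0$ such that $v$ is the unique minimizer of $\theta\langle\cdot,y^v\rangle$ on $P$. Scale it so that $\langle v,y^v\rangle\le L$, and set
$$z^v:=\big(T-\langle v,y^v\rangle,\ y^v\big),\qquad C:=\operatorname{conv}\{z^v:v\in V\}.$$
For $p\in P$ we have
$$\theta(E(z^v,p)-T)=\theta\langle p-v,y^v\rangle\ge0,$$
with equality only for $p=v$. Taking convex combinations, we see that $F=\{z^v:v\in V\}$. We also see that the affine function $g_v(z):=\theta(E(z,v)-T)$ is nonnegative on $C$ and vanishes there only at $z^v$. The points $z^v$ are distinct. By compactness, the sets
$$R_v:=\{z\in C:\ g_v(z)\le\rho\}$$
are pairwise disjoint for some $\rho>0$. For $a\in\{0,1,2\}^V$, consider the convex piecewise linear function
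$$f_a(z):=-\min_{v\in V}g_v(z)+\sum_{v\in V}a_v\max\{0,\rho-g_v(z)\}.$$
On $C\setminus\bigcup_vR_v$, it is independent of $a$ and less than $-\rho$. On $R_v$, it depends only on $a_v$ and is at least $-\rho$. Also, $f_a(z^v)=a_v\rho$.

Consider a call $Q$. If $Q\not\subseteq\bigcup_vR_v$, all minimizers lie outside this union, and the answer does not depend on $a$. Otherwise $Q$, being connected, lies in a single $R_v$, and the answer depends only on $a_v$.

Run the method with $a=(1,\dots,1)$. If it makes fewer than $|V|$ calls, there is a $v$ such that no answer depends on $a_v$. Changing $a_v$ to $0$ or to $2$ leaves the whole run unchanged. In the first case $z^v$ is the only optimal bundle, and in the second it is not optimal. The method therefore fails in one of them.

The last assertion follows from (i), (ii) and Theorem 2.5. □

## 4. COMPUTATIONAL COMPLEXITY FOR EXPLICIT DATA

Theorem 3.2 leaves open whether an algorithm can do better by reading the coefficients of the problem. Related questions on norm maximization and containment are NP-hard [2] or W[1]-hard in the dimension [3, 6]. Those reductions construct polytopes suited to the proof. Here the polytope is prescribed and arbitrary. Classifying all classes of inputs in this way follows the example of Grohe's theorem on constraint satisfaction [4].

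We allow auxiliary variables in the description of the prices:
$$P=\{p\in\mathbb R^m:\ Ap+B\xi\ge b\ \text{ for some }\xi\}.\tag{4.1}$$
The system is rational and has $d$ rows, and $\operatorname{size}(P)$ denotes its binary length. Theorem 2.5(iii) remains valid with the same proof. A *linear instance* has rational data, a linear $f$, and a polytope $C$ given by inequalities. For a class $\mathcal P$ of descriptions (4.1), let $\mathrm{ECP}(\mathcal P)$ be the problem of deciding whether $f_*\le\tau$, given a rational $\tau$ and a linear instance with $P\in\mathcal P$. The letter $s$ always denotes the length of the input.

A *slack vector* of $p\in P$ is a nonnegative vector of the form $Ap+B\xi-b$. Let $J(p)$ be the set of indices at which every slack vector of $p$ vanishes, and let $\chi(p)\in\{0,1\}^d$ be its indicator vector.

The next lemma shows that linear constraints on the bundle can impose any efficiently computable test on the efficient vertices. Circuits have NOT gates and binary AND gates. Their encoding by inequalities is classical; see [18].

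**Lemma 4.1.** *Fix a side $(V,\theta,T)$.*

*(i) Each $v\in V$ is determined by $\chi(v)$ and can be computed from it in polynomial time.*

*(ii) Given (4.1), rational $0<L\le M$ and a circuit $\Phi$ with $d$ inputs, one can construct in polynomial time a linear instance with price set $P$ such that*
$$f_*=\begin{cases}-1&\text{if }\Phi(\chi(v))=1\text{ for some }v\in V,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

*Proof.* Consider the following system in $w,\sigma\in\mathbb R^d$, $W\in\mathbb R^{d\times m}$ and a vector $\zeta$ of the same length as $\xi$:
$$\begin{cases}w\ge0,\quad B^\top w=0,\quad \theta A^\top w\ge0,\\ A^\top W=I_m,\quad B^\top W=0,\quad -w_i\le W_{ij}\le w_i\ \text{ for all }i,j,\\ \sigma=AW^\top b+B\zeta-b\ge0.\end{cases}\tag{4.2}$$
For any solution and any vector $\pi=Ap+B\xi-b$, we have
$$\langle w,\pi\rangle=\langle w,Ap-b\rangle,\qquad W^\top\pi=p-W^\top b.\tag{4.3}$$
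In particular, $\langle w,Ap-b\rangle\ge0$ for all $p\in P$.

*Step 1: a solution attached to each $v\in V$.* Write $J=J(v)$. Choose $y>0$ such that $v$ is the unique minimizer of $\theta\langle\cdot,y\rangle$ on $P$, and view this as a linear program in $(p,\xi)$.

By strict complementarity [14, Section 7.9], there are optimal primal and dual solutions for which, in each row, exactly one of the slack and the multiplier is positive. Denote them by $(v,\zeta)$ and $w$, and let $\sigma$ be the slack. Then $A^\top w=\theta y$ and $B^\top w=0$. Every slack vector of $v$ belongs to an optimal solution, so $w_i>0$ implies $i\in J$. If $w_i=0$, then $\sigma_i>0$ and $i\notin J$. Thus $w$ has support $J$, and $\sigma$ has the complementary support.

For small $\delta>0$, the point $v$ also minimizes each objective $\theta y+\delta e_j$, where $e_j$ is the $j$th unit vector. An optimal dual solution $w^j$ for this objective vanishes outside $J$. Let $W$ have the columns $(w^j-w)/\delta$. Then $A^\top W=I_m$, $B^\top W=0$ and $W^\top\sigma=0$, so $v=W^\top b$ by (4.3). After multiplying $w$ by a large number, we have a solution of (4.2) with
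$$w_i\ge1,\ \ \sigma_i=0\quad(i\in J),\qquad w_i=0,\ \ \sigma_i\ge\rho\quad(i\notin J)\tag{4.4}$$
for some $\rho>0$.

By (4.3), every solution $(p,\xi)$ of the equations $(Ap+B\xi-b)_i=0$, $i\in J$, has $p=W^\top b=v$. Gaussian elimination therefore recovers $v$, which proves (i).

Now maximize $\rho\le1$ subject to (4.2) and (4.4). This linear program has a positive value, and its length is polynomial in $\operatorname{size}(P)$, uniformly in $J$. It therefore has an optimal solution of polynomial length [14, Chapter 10]. Hence there is a fixed polynomial $\nu$ with the following property. With $K:=2^{\nu(\operatorname{size}(P))}$, for each $v\in V$ the system (4.2), (4.4) has a solution with $\rho=1/K$ and all entries in $[-K,K]$.

*Step 2: the circuit.* Add variables $t\in\mathbb R^d$ with
$$0\le t_i\le1,\qquad 1-K\sigma_i\le t_i\le w_i.\tag{4.5}$$
Use $t$ as the input of $\Phi$, and add one variable $\varphi$ for each gate. For a NOT gate with input $\varphi'$, impose $\varphi=1-\varphi'$. For an AND gate with inputs $\varphi',\varphi''$, impose
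$$\varphi\ge0,\qquad\varphi\le\varphi',\qquad\varphi\le\varphi'',\qquad\varphi\ge\varphi'+\varphi''-1 .$$
For Boolean $t$, these constraints force the correct value at every gate. Require the output to equal $1$, and restrict all variables to $[-K,K]$. Write $\omega$ for the vector of all variables and $\Omega=\{\omega:G\omega\le g\}$ for the solution set. We claim that
$$\langle w,Ap-b\rangle=0\ \text{ for some }\omega\in\Omega,\ p\in P\iff\Phi(\chi(v))=1\ \text{ for some }v\in V.\tag{4.6}$$

Suppose that $\Phi(\chi(v))=1$. Take the bounded solution from Step 1 and $t=\chi(v)$. Then (4.5) holds, and the gate values complete a point of $\Omega$. Since $w$ vanishes outside $J(v)$, (4.3) gives $\langle w,Av-b\rangle=0$.

Conversely, let $\omega\in\Omega$ and $p\in P$ satisfy $\langle w,Ap-b\rangle=0$. By (4.3), $w$ vanishes outside $J(p)$, and hence so do the rows of $W$. Applying (4.3) again gives $p=W^\top b$. This holds for every zero of $\langle w,A\,\cdot-\,b\rangle$ in $P$. So $p$ is the unique minimizer of $\langle A^\top w,\cdot\rangle$ on $P$. As $\theta A^\top w\ge0$, Lemma 2.1 gives $p\in V$.

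Moreover, $\sigma$ is a slack vector of $p$. For $i\in J(p)$ we have $\sigma_i=0$, so $t_i=1$ by (4.5). For $i\notin J(p)$ we have $w_i=0$, so $t_i=0$. Thus $t=\chi(p)$ and $\Phi(\chi(p))=1$. This proves (4.6).

*Step 3: the instance.* Put $\eta:=L/(1+K\|b\|_1)$. Let $C$ consist of the bundles
$$x=\big(T-\eta\theta\langle b,w\rangle,\ \lambda,\ \omega+K\mathbf 1\big),\qquad y=\eta\theta A^\top w,$$
where $0\le\lambda\le1$ and $G\omega\le\lambda g$. Since $\lambda$ and $\omega$ can be read off from $x$, this is an explicit linear description of a polytope. All its coordinates are nonnegative. Take $c=(1,0,\dots,0)$ and $f=-\lambda$. Then
$$\theta(E(z,p)-T)=\eta\langle w,Ap-b\rangle\ge0\qquad(z\in C,\ p\in P).$$
So $(z,p)$ is feasible exactly when $\langle w,Ap-b\rangle=0$.

For $\lambda=0$, the bounds on the variables force $\omega=0$, which gives a feasible bundle of value $0$. For $\lambda>0$ we have $\omega/\lambda\in\Omega$. By (4.6), a feasible bundle with $\lambda>0$ exists if and only if $\Phi(\chi(v))=1$ for some $v\in V$. In that case one exists with $\lambda=1$. □

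We know nothing about the set $\chi(V)$ except its cardinality. Pairwise independent hashing, as used in [15, 17], makes this sufficient.

**Lemma 4.2.** *Let $\Sigma\subseteq\{0,1\}^d$ with $|\Sigma|\ge2^k$. Let $h_1,\dots,h_{k+2}$ be independent uniformly random affine maps from $\mathbb F_2^d$ to $\mathbb F_2^k$. Then $\bigcup_ih_i(\Sigma)=\{0,1\}^k$ with probability at least $3/4$.*

*Proof.* Fix $a\in\{0,1\}^k$ and $i$, and let $X$ count the points $t\in\Sigma$ with $h_i(t)=a$. Its mean is $\mu=|\Sigma|2^{-k}\ge1$, and pairwise independence gives $\mathbb EX^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,
$$\Pr(X>0)\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12.$$
So all the maps miss $a$ with probability at most $2^{-k-2}$. Summing over $a$ completes the proof. □

For $0\le\gamma\le1$, let $\mathrm{SAT}(\gamma)$ denote the following statement.

> There are an infinite set $\mathcal K$ of integers, advice strings $\alpha_k$ of length $2^{o(k)}$, and a deterministic algorithm which, given $\alpha_k$, decides the satisfiability of every circuit with $k\in\mathcal K$ inputs in time $2^{\gamma k+o(k)}s^{O(1)}$.

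Exhaustive search gives $\mathrm{SAT}(1)$, and we know of no such algorithm with $\gamma<1$. The exponential time hypotheses for formulas of bounded width were reported to be false in 2026, and we do not use them. According to [9], beating exhaustive search by an exponential factor remains open even for conjunctive normal forms of unrestricted width, which are special circuits.

**Theorem 4.3.** *Let $\mathcal P$ be any class in which $N(P)$ is not bounded by a polynomial in $\operatorname{size}(P)$. Suppose that a deterministic algorithm decides $\mathrm{ECP}(\mathcal P)$ in time $N(P)^\gamma s^{O(1)}$, where $0\le\gamma\le1$.*

*(i) Then $\mathrm{SAT}(\gamma)$ holds.*

*(ii) Suppose also that, for each $k$, one can compute in time $2^{o(k)}$ a member $P_k\in\mathcal P$ with $2^k\le N(P_k)\le2^{k+o(k)}$. Then a randomized algorithm with one-sided error at most $1/4$ decides circuit satisfiability in time $2^{\gamma k+o(k)}s^{O(1)}$, for all $k$ and without advice.*

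*Proof.* Let $\Psi$ be a circuit with $k$ inputs, and take a polytope and a side with $|V|\ge2^k$. By Lemma 4.1(i), the set $\Sigma=\chi(V)$ has at least $2^k$ elements. For maps as in Lemma 4.2, put
$$\Phi(t):=\Psi(h_1(t))\vee\dots\vee\Psi(h_{k+2}(t)).$$
Apply Lemma 4.1(ii) with $L=1$ and $M=2$. The resulting instance has length polynomial in $\operatorname{size}(P)$ and the length of $\Psi$. If $\Psi$ is unsatisfiable, then $f_*=0$ for every choice of the maps. If $\Psi$ is satisfiable and the sets $h_i(\Sigma)$ cover $\{0,1\}^k$, then $f_*=-1$. The covering property does not depend on $\Psi$.

(i) Choose $P_j\in\mathcal P$ with $N(P_j)>\operatorname{size}(P_j)^j$, and put $k_j=\lfloor\log_2N(P_j)\rfloor$. Passing to a subsequence, we may assume that $k_j$ is strictly increasing. Then $\operatorname{size}(P_j)=2^{o(k_j)}$. As advice for $k_j$, use the description of $P_j$, its larger side, and maps with the covering property. One run of the assumed algorithm decides $\Psi$ in the required time.

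(ii) Compute $P_k$, draw the maps at random, and run the algorithm for both sides. Accept if either value is $-1$. □

Thus, unless $\mathrm{SAT}(\gamma)$ holds for some $\gamma<1$, the exponent of $N(P)$ in Theorem 2.5(iii) cannot be lowered on any such class.

The two price sets of [12] are easy separately, but their intersection is not. Let
$$S_q:=\Big\{p\in[0,1/q]^{2q}:\ \sum_ip_i=1\Big\},\qquad\mathcal S:=\{S_q:q\ge1\}.$$
For this class, the reduction needs neither randomness nor advice, and it can be reversed.

**Theorem 4.4.** *$\mathrm{ECP}(\mathcal S)$ is NP-hard. For each $0\le\gamma\le1$, it can be decided deterministically in time $N(P)^\gamma s^{O(1)}$ if and only if the satisfiability of circuits with $k$ inputs can be decided deterministically in time $2^{\gamma k}s^{O(1)}$.*

*Proof.* The polytope $S_q$ is normalized. Its vertices are the points $a/q$, where $a\in\{0,1\}^{2q}$ is *balanced*, that is, has exactly $q$ ones. Hence
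$$4^q/(2q+1)\le N(S_q)\le4^q.$$
The coordinates of $\chi(a/q)$ that belong to the constraints $p_i\le1/q$ form the word $a$.

Let $\Psi$ have $2q$ inputs, after adding a dummy input if necessary. We use Knuth's balancing argument [7]. Flip the bits of a word one at a time from the left. The number of ones moves in unit steps from some $i$ to $2q-i$, so it passes through $q$. Hence every word arises from a balanced word by flipping a prefix.

Let $\Phi$ evaluate $\Psi$ on all $2q+1$ prefix flips of $a$ and take the disjunction. Then $\Phi$ accepts a balanced word if and only if $\Psi$ is satisfiable. Lemma 4.1(ii) now gives NP-hardness and the "only if" part.

Conversely, take an instance over $S_q$ and build the following circuit with input $a\in\{0,1\}^{2q}$. It rejects unbalanced words. For a balanced word, it computes the next balanced word $a'$ in cyclic lexicographic order, and tests whether the system
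$$z\in C,\qquad f(z)\le\tau,\qquad E(z,a/q)\le M,\qquad E(z,a'/q)\ge L$$
is solvable. Linear programming is polynomial, so the circuit can be built in polynomial time. By Lemma 2.3, it is satisfiable if and only if $f_*\le\tau$. The bounds on $N(S_q)$ give the "if" part. □

Finally, we describe the polynomial cases.

**Theorem 4.5.** *Suppose that $\mathrm{SAT}(0)$ is false. Then, for every class $\mathcal P$, the following are equivalent:*

*(a) $\mathrm{ECP}(\mathcal P)$ can be decided in polynomial time;*

*(b) (ECP) with $P\in\mathcal P$, rational data, a polytope $C$ given by inequalities and a convex quadratic $f$ can be solved exactly in polynomial time;*

*(c) the sets $V^-$ and $V^+$ of each $P\in\mathcal P$ can be listed in time polynomial in $\operatorname{size}(P)$.*

*The hypothesis is necessary: if $\mathrm{SAT}(0)$ is true, some class satisfies (a) but not (c).*

*Proof.* Theorem 2.5(iii) gives (c)⇒(b), and (b)⇒(a) is immediate.

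Assume (a). By Theorem 4.3(i) with $\gamma=0$, the number $N(P)$ is polynomially bounded on $\mathcal P$. By Lemma 4.1(ii), we can decide in polynomial time whether a given word is a prefix of $\chi(v)$ for some $v\in V$. A depth-first search through the prefixes lists $\chi(V)$ with $O(dN(P))$ such tests. Lemma 4.1(i) then recovers the vertices. Doing this for both sides proves (c).

Now suppose that $\mathrm{SAT}(0)$ holds, with running time $\mu(k)s^{O(1)}$ and $\mu(k)=2^{o(k)}$. For each $k\in\mathcal K$ with $k\ge2$, take the description of $S_{\lfloor k/2\rfloor}$. Append redundant rows $0\ge-1$ and $0\ge-2$ whose pattern encodes $k$ and $\alpha_k$, and pad it to at least $\mu(k)$ rows.

These descriptions have length $2^{o(k)}$, whereas $N(P)\ge2^{k-1}/(k+1)$. So (c) fails. On the other hand, the last part of the proof of Theorem 4.4 turns an instance into a circuit with at most $k$ inputs. We add dummy inputs and read $\alpha_k$ from the description. Satisfiability is then decided in time $\mu(k)s^{O(1)}=s^{O(1)}$, so (a) holds. □

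## 5. CONCLUSION

The modified consumer problem can be solved without branching. One convex program suffices for a box of prices, $m$ suffice for the unit simplex, and $N(P)+1$ suffice for any polytope. Among deterministic subproblem methods, the first two counts are optimal and the third is within one of the optimum. For explicit linear data, and under the stated hypotheses on circuit satisfiability, the number of efficient vertices remains the obstacle on every class of price polytopes where it grows superpolynomially.

The results are theoretical, and we report no numerical experiments. The lower bounds concern exactly feasible solutions. They do not settle the complexity when the expenditure may leave $[L,M]$ by a fixed tolerance.
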